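# How Robust Can a Top-Down Decision Tree Be? Sharp Thresholds under Linear Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

On data that is linearly separable with margin $\gamma$, a small risk score can be robust to $\ell_\infty$ perturbations of radius $\gamma/2$. Most decision trees are not risk scores: they are grown top-down, with sibling subtrees built independently. We determine what this independence costs. The largest radius that such a learner can guarantee with trees of dimension-free size is $(4/3+o(1))\gamma^2$, and at radii much larger than $\gamma^2$ it may barely beat a constant classifier. A simple greedy algorithm attains radius $(3/4-o(1))\gamma^2$, and this constant is optimal for the loss it controls. In contrast, the worst-case gain rule behind popular robust tree learners guarantees no positive radius.

## 1 Introduction

A model used for consequential decisions should be easy to read and hard to fool. Moshkovitz, Yang and Chaudhuri (2021) showed that linear separation with margin $\gamma$ makes both possible, and they gave two constructions. The first is an ordinary top-down tree. It has accuracy $1-\epsilon$ and size $(1/\epsilon)^{O(1/\gamma^2)}$, but no robustness guarantee. The second is a risk score, which is a tree that makes the same test at every node of a level. It has $O(\gamma^{-2}\log(1/\epsilon))$ conditions and is robust at radius $\gamma/2$.

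They explain the move to risk scores informally: a perturbation that crosses one threshold hands the input to an unrelated subtree. We ask whether this is a real obstacle. *How much robustness can be guaranteed when sibling subtrees are built independently?*

We say that a learner *guarantees* radius $r$ if, for every $\epsilon$ and on all $\gamma$-linearly separable data, its tree is correct and robust at radius $r$ on a $1-\epsilon$ fraction of the examples. The depth must be bounded independently of the data and of its dimension. Table 1 gives the answer.

| Method | Largest guaranteed radius | Source |
|---|---|---|
| Worst-case gain (the rule of RobDT and GROOT) | none | Theorem 7 |
| Making the leaf loss small (our Copy-DT) | $(3/4+o(1))\gamma^2$ | Theorems 2, 3 |
| Best recursive learner | $(4/3+o(1))\gamma^2$ | Theorems 5, 6 |
| Risk scores | at least $\gamma/2$ | Moshkovitz et al. (2021) |

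*Table 1: Robustness radii as $\gamma\to0$. The leaf loss and recursive learners are defined in Section 3.*

A heuristic explains the square. Each test supplies about $\gamma$ units of evidence for the true label, with noise of order one. An example lies within $r$ of about an $r$ fraction of the thresholds, so at depth $D$ an adversary can choose among roughly $e^{rD}$ paths. If these paths use unrelated features, the worst of them loses about $D\sqrt r$ units. This cancels the evidence $D\gamma$ when $r\approx\gamma^2$. In a risk score all paths use the same features, and the loss is only about $Dr$.

Our contributions, all theoretical, are the following.

**A greedy algorithm with provable robustness.** Copy-DT returns a robust tree of size $(1/\epsilon)^{O(1/\gamma^2)}$. It uses neither monotonicity nor the signs of the separating vector. We know of no earlier guarantee of this kind for a top-down learner.

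**Matching bounds.** We find the exact leading constant, both for the loss that Copy-DT controls and for arbitrary recursive learners. The lower bounds allow unlimited computation and exact knowledge of the distribution.

**Failure of worst-case gain.** However small the radius, choosing each test for its impurity gain under attack can give robust accuracy $1/2+O(\sqrt\gamma)$.

## 2 Related Work

**Top-down learning.** Kearns and Mansour (1999) analyzed top-down induction as boosting, and we use their square-root potential. Moshkovitz et al. (2021) derived the required weak learner from linear separation. Blanc et al. (2022) showed that impurity-based learners tolerate corrupted training data. That is a different problem from perturbing every input at test time.

**Robust trees.** RobDT (Chen et al., 2019) and GROOT (Vos and Verweer, 2021) score a test by its gain under attack. TREANT (Calzavara et al., 2020) and the method of Andriushchenko and Hein (2019) keep track of all examples that an attacker can move to a node. The copying step in Copy-DT is that idea. Vos and Verweer (2022) compute optimal robust trees with general-purpose solvers. These works do not bound the attainable radius in terms of a margin.

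**Techniques.** Indyk (2001) balanced duplicated points against the progress of a cut in $\ell_\infty$ nearest neighbor search. Andoni, Croitoru and Pătraşcu (2008) proved a matching lower bound through a power-type inequality for product measures. Our arguments are inspired by theirs, but they track label information rather than the number of points. The heuristic above is the first-moment calculation for a branching random walk (Biggins, 1977). Sampling features in proportion to their weights follows Schapire et al. (1998).

## 3 Preliminaries

**Data.** Data is a finitely supported distribution $\mu$ on $[-1,1]^d\times\{-1,+1\}$, such as a weighted sample. It is *$\gamma$-linearly separable* if some $w$ with $\|w\|_1=1$ satisfies $y\,w\cdot x\ge\gamma$ on its support.

**Trees.** A *test* $(i,\theta)$, with $\theta\in[-1,1]$, sends $z\in\mathbb R^d$ right if $z_i\ge\theta$ and left otherwise. At radius $r$, an example $x$ *can go left* if $x_i-r<\theta$, and it *can go right* if $x_i+r\ge\theta$. If both hold, it *straddles* the test.

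**Robustness.** Let $\mathbb B(x,r)$ be the closed $\ell_\infty$ ball in $\mathbb R^d$. The *astuteness* of a tree $T$ (Wang et al., 2018) is the probability that $T(z)=y$ for all $z\in\mathbb B(x,r)$. The *leaf loss* of $T$ is
$$\mathcal L_r(T)=\mathbb E\big[\text{number of leaves labeled }-y\text{ that }\mathbb B(x,r)\text{ meets}\big].$$
Astuteness is at least $1-\mathcal L_r(T)$. The leaf loss is a sum over leaves, so it can be minimized separately in separate subtrees.

**Recursive learners.** A *recursive learner* chooses the test at each node, or stops there, as a function of $\mu$, the path to the node, and random bits private to the node. The rule must be symmetric: renaming the features renames its choice, in distribution. Afterwards the learner may prune the tree and label the leaves in any way. Greedy learners that break ties between features at random are recursive, with or without lookahead.

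Both restrictions matter. Without symmetry, the nodes could agree on a list of features in advance and output a risk score. With thresholds far outside $[-1,1]$, they could pass such a list down through vacuous tests.

## 4 Robustness by Greedy Splitting

We first find a test whose information outweighs the cost of its straddling examples. We then iterate it and show that the resulting radius is the best possible for the leaf loss. The proofs appear in Appendix A.

### 4.1 Robust weak learner

For a test, let $P_L$ and $P_R$ be the probabilities, given $y=+1$, that $x$ can go left and that it can go right. Define $N_L$ and $N_R$ in the same way for $y=-1$, and put
$$Z=\sqrt{P_LN_L}+\sqrt{P_RN_R}.$$
Information about the label decreases $Z$, and straddling increases it. For a suitable absolute constant $C>0$, let
$$\kappa=\max\Big\{\frac{\gamma^2-2r}{2+2r},\ \ \frac{\gamma^2}2-\frac{2r}3-C\gamma^{8/3}\Big\}.$$

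**Theorem 1.** *If $\kappa>0$, then all $\gamma$-linearly separable data containing both labels admits a test with $Z\le1-\kappa$.*

### 4.2 The algorithm

> **Algorithm 1: Copy-DT$(S,D,r)$**
>
> **input:** weighted examples $S$, depth $D$, radius $r$
>
> 1. If $D=0$ or $S$ lacks one of the labels, return a leaf with the heavier label.
> 2. Choose a test that minimizes $Z$ on $S$.
> 3. Let $S_L$ be the examples that can go left and $S_R$ those that can go right. Straddling examples enter both sets with full weight.
> 4. Return the test, with subtrees Copy-DT$(S_L,D-1,r)$ and Copy-DT$(S_R,D-1,r)$.

**Theorem 2.** *If $\kappa>0$ and the data is $\gamma$-linearly separable, Copy-DT returns a tree with $\mathcal L_r(T)\le\frac12(1-\kappa)^D$.*

Thus depth $O(\delta^{-1}\gamma^{-2}\log(1/\epsilon))$ gives astuteness $1-\epsilon$ at radius $(1/2-\delta)\gamma^2$ for every $\gamma$. The same holds at radius $(3/4-\delta)\gamma^2$ once $\gamma$ is small in terms of $\delta$.

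### 4.3 Lower bound

The next theorem applies to all trees, including those that represent risk scores.

**Theorem 3.** *For every $\delta>0$ there are $\gamma_0,c_0>0$ with the following property. For all $\gamma\le\gamma_0$, $r\ge(3/4+\delta)\gamma^2$ and $t$, there is $\gamma$-linearly separable data on which every tree with at most $t$ leaves has $\mathcal L_r(T)\ge c_0$.*

## 5 Limits of Recursion

A large leaf loss does not imply low astuteness, because a few examples may account for all the wrong leaves. This is how risk scores escape Theorem 3. We now show that recursive learners can improve the radius by only a constant factor.

### 5.1 Uncoordinated trees

A node *introduces* a feature if it tests that feature and none of its ancestors does. A tree is *uncoordinated* if no feature is introduced at two different nodes. A feature may be tested any number of times below the node that introduces it.

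For an integer $J\ge1$, let $g_j=-1+2j/J$ for $0\le j\le J$. Let $\pi$ spread mass $3/4$ uniformly over these points and place a further $1/8$ on each of $\pm1$. For $0<\lambda<1$, define $\mu_{J,\lambda}$ as follows. The label $y$ is uniform, and given $y$ the features are independent with law
$$\nu_y(g_j)=\pi(g_j)(1+y\lambda g_j).$$

**Theorem 4.** *Let $T$ be an uncoordinated tree of any size, in any dimension. Its astuteness on $\mu_{J,\lambda}$ at radius $1/J$ is at most $1-c\,2^{-q/(q-1)}$ whenever $q>1$, $0<c<1$ and*
$$\frac{q\lambda^2(J+1)^2}{3J}\le(1-c)(1-\lambda)^{q+2}.\tag{1}$$
*In all cases, this astuteness is at most $\frac12+3\lambda\sqrt J$.*

The proof is an induction over the tree. An example that straddles the root gives the adversary two independent attempts, and the second attempt offsets what the root reveals about the label.

### 5.2 Upper and lower bounds

When many features are interchangeable, a recursive learner almost always produces an uncoordinated tree.

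**Theorem 5.** *For every $\delta>0$ there are $\gamma_0,c_0>0$ such that the following holds for every depth bound $D$.*

*(a) If $\gamma\le\gamma_0$ and $r\ge(4/3+\delta)\gamma^2$, there is $\gamma$-linearly separable data on which every recursive learner of depth at most $D$ has expected astuteness at most $1-c_0$.*

*(b) For all $\gamma,r\in(0,1]$, there is $\gamma$-linearly separable data on which every such learner has expected astuteness at most $\frac12+9\gamma/\sqrt r$.*

At radius $\gamma/2$, where a small risk score has astuteness $1-\epsilon$, part (b) limits recursive learners to $\frac12+13\sqrt\gamma$. The constant in part (a) is exact.

**Theorem 6.** *For every $\delta\in(0,1]$ there is $\gamma_0>0$ with the following property. For $\gamma\le\gamma_0$, $r\le(4/3-\delta)\gamma^2$ and $\epsilon\in(0,1/2)$, some recursive learner of depth $O(\delta^{-1}\gamma^{-2}\log(1/\gamma)\log(1/\epsilon))$ has expected astuteness at least $1-\epsilon$ on all $\gamma$-linearly separable data.*

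This learner is not greedy. Its upper levels only select features, and its lower levels measure those features accurately.

### 5.3 Worst-case gain

Fix a strictly concave impurity $G$. A set of mass $m$ with a fraction $\phi$ of positive examples has impurity $mG(\phi)$. The *gain* of dividing a set in two is the resulting decrease in total impurity. The *score* of a test is the smallest gain over all fractional assignments of its straddling examples to the two sides.

A *worst-case gain learner* splits each node, up to depth $D$, on a test of maximum score, provided that score is positive. It breaks ties by a fixed function of the set of tied tests. It sends each example to one child, following either the unperturbed value or the minimizing assignment. This is the exact form of the rule behind RobDT and GROOT.

**Theorem 7.** *For all $0<r\le\gamma\le1$, all $D$, and every worst-case gain learner trained at radius $r$, there is $\gamma$-linearly separable data on which its tree has astuteness at most $\frac12+19\sqrt\gamma$ at radius $r$. This remains true after any pruning and relabeling.*

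The score accepts a test when its straddling mass is small compared with its advantage. Theorem 4 shows that the comparison has to be with the *square* of the advantage. For $r\le\gamma^2/4$, Copy-DT succeeds on the same data.

## 6 Conclusion

Building subtrees independently reduces the guaranteed radius from order $\gamma$ to $(4/3+o(1))\gamma^2$. A greedy rule that copies straddling examples comes within a constant factor of this limit, while worst-case gain guarantees no radius. We leave open how the radius grows when each feature may be introduced at a limited number of nodes.

## A Proofs

### A.1 Greedy splitting: upper bounds

*Proof of Theorem 1.* We choose one feature and average over its thresholds in two ways. Note that $\kappa>0$ implies $r<\gamma^2$.

**One feature.** The two class means of $w\cdot x$ differ by at least $2\gamma$. Since $\|w\|_1=1$, the same holds for some feature $x_i$. As $Z$ is symmetric in the classes, we may assume that the positive class has the larger mean. Put
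$$F_\pm(t)=\Pr(x_i<t\mid y=\pm1),\qquad F=\frac{F_++F_-}2,\qquad \Delta=\frac{F_--F_+}2.$$
Then $\Delta$ vanishes outside $[-1,1]$ and $\int\Delta\ge\gamma$. Hence $\int\Delta^2\ge\gamma^2/2$.

For real $\theta$, write $a=F(\theta-r)$, $b=F(\theta+r)$, $\Delta_a=\Delta(\theta-r)$ and $\Delta_b=\Delta(\theta+r)$. Then
$$Z(\theta)=\sqrt{b^2-\Delta_b^2}+\sqrt{(1-a)^2-\Delta_a^2}.$$
Let $k=\max_{\theta\in\mathbb R}(1-Z(\theta))\ge0$. It suffices to prove $k\ge\kappa$, because $Z\ge1$ outside $[-1,1]$. The inequality $\sqrt{u^2-v^2}\le u-v^2/(2u)$, with $0/0=0$, gives
$$\frac{\Delta_b^2}{b}+\frac{\Delta_a^2}{1-a}\le2(b-a+k).\tag{2}$$
Let $I=[-1-r,1+r]$. Telescoping shows that, for every continuous $\Psi$,
$$\int_I\big(\Psi(b)-\Psi(a)\big)\,d\theta=2r\big(\Psi(1)-\Psi(0)\big).\tag{3}$$

**First bound.** Integrate (2) over $I$. The left side gives $\int\Delta^2/(F(1-F))\ge2\gamma^2$. By (3), the right side gives $4r+2k(2+2r)$. Thus $k\ge(\gamma^2-2r)/(2+2r)$.

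**Second bound.** We may assume $k\le\gamma^2$. Let $Q=b(1-b)^2+a^2(1-a)\le1$. Cauchy–Schwarz and (2) give
$$(1-b)\Delta_b+a\Delta_a\le\sqrt{2(b-a+k)Q}.\tag{4}$$
The left side integrates over $I$ to $\int(1-F)\Delta+\int F\Delta\ge\gamma$.

Put $\eta=\gamma^{2/3}$. Where $b-a>\eta$, the right side of (4) is at most $2(b-a)/\sqrt\eta$. By (3), these thresholds contribute at most $4\gamma^{5/3}$.

The functions $u(1-u)^2$ and $u^2(1-u)$ are 1-Lipschitz on $[0,1]$ and sum to $u(1-u)$. So where $b-a\le\eta$, we have $Q\le u(1-u)+\eta$ for every $u\in[a,b]$. With
$$\Phi(u)=\int_0^u v(1-v)\,dv,\qquad \Phi(1)=\tfrac16,$$
this gives
$$(b-a+k)Q\le\Phi(b)-\Phi(a)+\eta(b-a)+k(\tfrac14+\eta).$$
By (3), the last expression integrates over $I$ to $r/3+k/2+O(\gamma^{8/3})$. Applying Cauchy–Schwarz to the integral of (4), with $|I|=2+2r$, we obtain
$$\gamma\le4\gamma^{5/3}+\sqrt{4r/3+2k+O(\gamma^{8/3})}.$$
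Squaring yields $k\ge\gamma^2/2-2r/3-O(\gamma^{8/3})$. ∎

*Proof of Theorem 2.* Let $P_v$ and $N_v$ be the positive and negative masses passed to node $v$. The examples at $v$ form a subset of the data, so they are $\gamma$-linearly separable. A split replaces $\sqrt{P_vN_v}$ by two terms whose sum is $Z\sqrt{P_vN_v}\le(1-\kappa)\sqrt{P_vN_v}$. A node that lacks a label contributes zero, and the root contributes at most $1/2$.

If $\mathbb B(x,r)$ meets a leaf, then $x$ is passed to that leaf. Therefore
$$\mathcal L_r(T)\le\sum_{\text{leaves }v}\min(P_v,N_v)\le\sum_{\text{leaves }v}\sqrt{P_vN_v}\le\tfrac12(1-\kappa)^D.\qquad∎$$

### A.2 Tools for the lower bounds

Fix $q>1$ and let $p=q/(q-1)$. Call a pair $(\alpha,\beta)$ of nonnegative numbers *$K$-large* if $\alpha^{1/p}+\beta^{1/p}\ge K$. By convexity, such a pair has $(\alpha+\beta)/2\ge(K/2)^p$.

**Claim 8.** *Let $m$ be a probability vector. For $y=\pm1$, let $m^y_k=m_k(1+u^y_k)$ be a probability vector with $|u_k^y|\le\lambda<1$. Suppose that, for both $y$,*
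$$\tau\ge\frac q2(1-\lambda)^{-q-1}\sum_km_k(u_k^y)^2.\tag{5}$$
*Suppose also that all pairs $(\alpha_k,\beta_k)$ and one further pair $(\alpha_*,\beta_*)$ are $K$-large, and that*
$$\alpha\ge\sum_km_k^+\alpha_k+\tau\alpha_*,\qquad\beta\ge\sum_km_k^-\beta_k+\tau\beta_*.\tag{6}$$
*Then $(\alpha,\beta)$ is $K$-large.*

*Proof.* We have $\sum_km_ku_k^y=0$. Taylor's theorem and (5) therefore give
$$\sum_km_k^q(m_k^y)^{1-q}=\sum_km_k(1+u^y_k)^{1-q}\le1+(q-1)\tau.$$
By Hölder's inequality and (6),
$$\sum_km_k\alpha_k^{1/p}+\tau\alpha_*^{1/p}\le\alpha^{1/p}\Big(\sum_km_k^q(m_k^+)^{1-q}+\tau\Big)^{1/q}\le\alpha^{1/p}(1+q\tau)^{1/q}\le(1+\tau)\alpha^{1/p}.$$
The same holds for $\beta$. The two left sides add up to at least $(1+\tau)K$. ∎

We also use three simple observations.

**Grid.** At radius $1/J$, exactly one grid value $g_j$ straddles a given test. Smaller values must go left and larger values must go right.

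**Substitution.** Let $T[i\leftarrow z]$ be the tree obtained by resolving every test of feature $i$ at the value $z$. A surviving node introduces its feature in the new tree exactly when it did so in $T$. Hence substitution preserves being uncoordinated, and so does pruning.

**Trimming.** Suppose that, given $y$, the features are independent with a common law of mean $y\gamma'$, where $\gamma'>\gamma$. Condition on the event $\frac yd\sum_ix_i\ge\gamma$. The result is $\gamma$-linearly separable and invariant under permutations of the features. By the law of large numbers, its total variation distance from the original distribution tends to zero as $d\to\infty$.

### A.3 Greedy splitting: lower bound

*Proof of Theorem 3.* The leaf loss is nondecreasing in the radius. So we may take $r=(3/4+\delta)\gamma^2$ and work at radius $1/J$, where $J=\lceil1/r\rceil$. Fix $f\in(0,1/4)$ and $q>1$, depending only on $\delta$, such that
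$$\big(\tfrac16-2\Phi(f)\big)\big(\tfrac34+\delta\big)>\tfrac q8.\tag{7}$$
Asymptotic notation refers to $\gamma\to0$ with $\delta$ fixed.

**Dataset.** Choose $f=s_0<s_1<\dots<s_{J-1}=1-f$ so that the values $\Phi(s_j)$ are equally spaced. Define a symmetric law $\sigma$ on the grid by $\sigma(\pm1)=f$ and $\sigma(g_j)=s_j-s_{j-1}$ for $0<j<J$.

For such $j$, let $L_j=s_{j-1}$ and $R_j=1-s_j$ be the masses strictly below and strictly above $g_j$. The mean value theorem gives $\sigma(g_j)=O(r)$ and then, uniformly in $j$,
$$\sigma(g_j)L_jR_j=(1+o(1))\big(\tfrac16-2\Phi(f)\big)r.\tag{8}$$
Obtain $\sigma_y$ from $\sigma$ by moving mass $h=(\gamma+\gamma^2)/2$ from the point $-y$ to the point $y$. Its mean is $y(\gamma+\gamma^2)$. Let $y$ be uniform and, given $y$, let the features be independent with law $\sigma_y$.

**Induction.** Let $E=E_1\times\dots\times E_d$ be a product of nonempty grid intervals. Let $\alpha(T,E)$ be the expected number of negative leaves met by $\mathbb B(x,1/J)$, given $y=+1$ and $x\in E$. Define $\beta(T,E)$ with the labels exchanged. We show that this pair is 1-large for all $E$, by induction on the size of $T$. For a leaf, the pair is $(1,0)$ or $(0,1)$.

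Let the root test feature $i$, with straddling value $g_j$. If $g_j\notin E_i$, every ball lies on the same side of the test, and the induction hypothesis applies to that subtree.

Otherwise, divide $E_i$ into the values below $g_j$, the value $g_j$, and the values above it, omitting empty parts. On the first and third parts, the whole ball enters one subtree. On the middle part, we count the leaves met in $T[i\leftarrow g_j-1/J]$ and those met in $T[i\leftarrow g_j+1/J]$. These two sets of leaves are disjoint.

All these trees are smaller than $T$. Hence (6) holds with 1-large pairs, where $m^y_k$ is the probability of part $k$ under $\sigma_y(\cdot\mid E_i)$, the starred pair comes from the last tree, and $\tau=\min_y\sigma_y(g_j\mid E_i)$.

**Checking (5).** Let $m_k$ be the probability of part $k$ under $\sigma(\cdot\mid E_i)$. If $E_i$ contains neither $-1$ nor $1$, all $u_k^y$ vanish and (5) holds.

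Otherwise $n=\sigma(E_i)\ge f$. Let part $k$ have $\sigma$-mass $n_k$ and $\sigma_y$-mass $n_k+ye_k$. Here $e_k=\pm h$ if the part contains $\pm1$, in which case $n_k\ge f$, and $e_k=0$ otherwise. Then
$$1+u_k^y=\frac{1+ye_k/n_k}{1+y\sum_le_l/n}.$$
So $|u^y_k|=O(\gamma)$. Bounding a variance by a second moment gives
$$\sum_km_k(u_k^y)^2\le\frac{1+o(1)}n\sum_k\frac{e_k^2}{n_k}.$$
If $g_j=\pm1$, this is $O(\gamma^2)$ while $\tau\ge f-h$, so (5) holds. If $0<j<J$, then
$$\sum_k\frac{e_k^2}{n_k}\le h^2\Big(\frac1{L_j}+\frac1{R_j}\Big)\le\frac{h^2}{L_jR_j},\qquad\tau=(1+o(1))\frac{\sigma(g_j)}n.$$
Thus (5) follows from $\sigma(g_j)L_jR_j\ge(1+o(1))q\gamma^2/8$, which holds by (7) and (8). All estimates are uniform in $T$, $E$ and $d$, so Claim 8 completes the induction.

**Separability.** Taking $E$ to be the whole grid shows that every tree has leaf loss at least $2^{-p}$. Trim the distribution, with $d$ so large that the total variation distance is at most $2^{-p-1}/t$. Every tree with at most $t$ leaves then has leaf loss at least $2^{-p-1}$. ∎

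### A.4 Limits of recursion: upper and lower bounds

*Proof of Theorem 4.* The law $\pi$ has mean zero and second moment
$$\frac14+\frac34\cdot\frac{J+2}{3J}=\frac{J+1}{2J}.\tag{9}$$
Let $\alpha(T)$ be the probability, given $y=+1$, that $\mathbb B(x,1/J)$ meets a negative leaf. Define $\beta(T)$ with the labels exchanged. Assuming (1), we prove by induction that this pair is $c^{1/p}$-large. This gives the first bound, since astuteness equals $1-(\alpha+\beta)/2$. The case of a leaf is immediate.

**Two attempts.** Let the root test feature $i$, with straddling value $g_j$. Put $T_k=T[i\leftarrow g_k]$. Put $T_*=T[i\leftarrow z]$, where $z\in\{g_j\pm1/J\}$ lies on the other side of the test from $g_j$. For each of these trees $T_o$, let
$$\alpha_o=\min(\alpha(T_o),c),\qquad\beta_o=\min(\beta(T_o),c).$$
Truncation at $c$ preserves being $c^{1/p}$-large, so these pairs are $c^{1/p}$-large by induction.

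Given $y=+1$ and $x_i=g_k$, an attack exists with probability at least $\alpha_k$. When $k=j$, the adversary may attack either $T_j$ or $T_*$. These two trees share no feature, since a shared feature would be introduced on both sides of the root. The two events are therefore independent, and an attack exists with probability at least
$$1-(1-\alpha_j)(1-\alpha_*)\ge\alpha_j+(1-c)\alpha_*.$$
The same argument applies to $y=-1$. Hence (6) holds with $m=\pi$, $m^y=\nu_y$ and
$$\tau=\frac{3(1-c)(1-\lambda)}{4(J+1)}.$$
By (9), condition (5) is exactly (1). Claim 8 completes the induction.

**Second bound.** Let $q=1/(3\lambda\sqrt J)$. If $q<2$, there is nothing to prove. Otherwise take $c=1-1/q$. The left side of (1) is at most $4/(27q)$, and the right side is at least $(1-2q\lambda)/q\ge1/(3q)$. Finally,
$$c\,2^{-p}\ge\frac12\Big(1-\frac1q\Big)\Big(1-\frac{\ln2}{q-1}\Big)\ge\frac12-\frac1q.\qquad∎$$

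*Proof of Theorem 5.* In (a) we may decrease $r$ to $(4/3+\delta)\gamma^2$. In both parts we may assume $\gamma<1/2$.

**Dataset.** Take $J=\lceil1/r\rceil$ and $\lambda=2\gamma$. By (9), $\nu_y$ has mean $y\gamma(1+1/J)$. The data is the trimmed version of $\mu_{J,\lambda}$.

**The tree is uncoordinated.** Reveal the nodes in breadth-first order. A permutation that fixes the features on the path to a node preserves both the data and that path. By symmetry, each feature outside the path is chosen with probability at most $1/(d-D)$. This also holds conditionally on all earlier choices, because the node's random bits are private. A union bound over pairs of nodes shows that the tree is uncoordinated except with probability $4^D/(d-D)$.

**Astuteness.** The bounds of Theorem 4 thus apply to the expected astuteness, up to a term that vanishes as $d\to\infty$.

For (a), $\lambda^2(J+1)^2/(3J)$ tends to $4/(4+3\delta)$ as $\gamma\to0$. Choose $q>1$ and $c>0$ with $4q/(4+3\delta)<1-c$. Then (1) holds for small $\gamma$, and we take $c_0=c\,2^{-p-1}$.

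For (b), $J\le2/r$ gives $3\lambda\sqrt J\le6\sqrt2\,\gamma/\sqrt r<9\gamma/\sqrt r$. ∎

*Proof of Theorem 6.* We describe the learner and then bound the failure probability of each example.

**The learner.** Among the vectors of $\ell_1$ norm at most 1 and margin at least $\gamma$, take the unique one of least Euclidean norm. Rescale it to obtain $w$ with $\|w\|_1=1$. This choice is symmetric, and its margin is at least $\gamma$.

Let $M=\lceil4\ln(1/\epsilon)/(\delta\gamma^2)\rceil$. Each node in the first $M$ levels independently draws a feature $i$ with probability $|w_i|$ and a threshold with density $\frac34(1-\theta^2)$ on $[-1,1]$.

Consider a node at depth $M$ whose path tested $i_1,\dots,i_M$. Below it, binary search computes estimates $\hat z_{i_k}$ of these input coordinates, clipped to $[-1,1]$, to within $\gamma^2$. The prediction is the sign of $\sum_k\operatorname{sign}(w_{i_k})\hat z_{i_k}$. This learner is recursive and has the stated depth.

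**Bad nodes.** Fix an example $(x,y)$ and put $\xi_i=y\operatorname{sign}(w_i)x_i$. For a randomly drawn feature, $\mathbb E\xi_i\ge\gamma$ and $V=\mathbb E\xi_i^2\in[0,1]$.

For any input in $\mathbb B(x,r)$, each estimate is within $r+\gamma^2\le3\gamma^2$ of the corresponding coordinate of $x$. So an attack requires a *bad* node: a node at depth $M$ such that $x$ can follow every step of its path and $\sum_k\xi_{i_k}\le3\gamma^2M$.

**Counting.** Given $i$, the example straddles the random test with probability $s_i\le\frac32r(1-\xi_i^2+2r)$. The tests are independent. So for $t\ge0$, the expected number of bad nodes is at most
$$\Big(e^{3\gamma^2t}\,\mathbb E\big[(1+s_i)e^{-t\xi_i}\big]\Big)^M.$$
Take $t=(2-\delta)\gamma$. By Taylor expansion, the base of this power is at most
$$1+V\Big(\frac{t^2}2-t\gamma\Big)+(1-V)\Big(\frac{3r}2-t\gamma\Big)+O(\gamma^3).$$
The coefficients of $V$ and of $1-V$ are both at most $-\delta\gamma^2/2$. For small $\gamma$ the base is therefore at most $1-\delta\gamma^2/4$, and a bad node exists with probability at most $\epsilon$. Averaging over the examples proves the theorem. ∎

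### A.5 Limits of recursion: worst-case gain

*Proof of Theorem 7.* The bound is trivial unless $\gamma<10^{-3}$, so assume this. We give each node its own decoy feature, which the learner prefers to the features that separate the data.

**Comparing scores.** At a node containing both labels, describe a division by the fractions $a$ and $b$ of the positive and negative mass sent left. Its gain is zero exactly when $a=b$.

Suppose $a'\le a<b\le b'$ and $(a',b')\ne(a,b)$. Then $(a',b')$ has strictly larger gain than $(a,b)$. Indeed, the affine map $\ell$ with $\ell(a')=a$ and $\ell(b')=b$ has slope in $(0,1)$ and maps $[0,1]$ into itself. Starting from $(a',b')$, send a fraction $\ell(1)$ of the left part and a fraction $\ell(0)$ of the right part to the left. This produces $(a,b)$ and mixes two parts with different label proportions, so strict concavity applies.

For a given test, the feasible values of $a$ form an interval, as do those of $b$. The score is positive exactly when these intervals are disjoint, and it is then attained only at their nearest endpoints. So a test with positive score has non-straddling examples on both sides. Moreover, under either routing rule, the child that receives an example is a function of $y$ and the tested feature.

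**Separating features.** Let $y$ be uniform, let $d_0=\lceil2/\gamma\rceil$, and let $U$ be uniform on $[0,1)$. For $1\le k\le d_0$, feature $k$ equals $y$ if $(U+k/d_0)\bmod1<\frac12+\gamma$, and equals $-y$ otherwise. The average of these features, multiplied by $y$, is at least $2\gamma-2/d_0\ge\gamma$. So the data is $\gamma$-linearly separable whatever features we add.

All further features will be independent of $U$ given $y$. At a node whose path tests only further features, a test of a separating feature either has score zero or gives the division $(\frac12-\gamma,\frac12+\gamma)$.

**Decoys.** Let $J$ be the largest even integer with $J\le1/\gamma$. Let $\lambda=6\gamma$ and $\zeta=\sqrt\gamma/(D+1)$. A *$(\zeta_+,\zeta_-)$-decoy* is a feature with the following law given $y$. With probability $\zeta_y$ it equals $Jry$. Otherwise it equals $Jr$ times a draw from $\nu_y$. Its values lie in $[-1,1]$ and are spaced $2r$ apart.

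Fix a node containing both labels, and let $s^*$ be the best score of a $(\zeta,\zeta)$-decoy there. We need two facts.

(i) *The division $(\frac12-\gamma,\frac12+\gamma)$ has gain less than $s^*$.* Only the value 0 straddles the threshold 0. We have $\pi(0)\le\gamma$, and $\mathbb E_\pi|g|\ge1/2$ by (9). Hence
$$\nu_+(g\le0)=\tfrac12+\tfrac12\pi(0)-\tfrac\lambda2\,\mathbb E_\pi|g|\le\tfrac12-\gamma.$$
By symmetry, $\nu_-(g<0)\ge\frac12+\gamma$. Taking $\zeta>0$ makes both inequalities strict, and the comparison of scores applies.

(ii) *If $\zeta_+,\zeta_-\le\zeta$ and one inequality is strict, every test of a $(\zeta_+,\zeta_-)$-decoy has score less than $s^*$.* Since $s^*>0$, it suffices to consider a test with positive score. The value $Jr$ must go right and $-Jr$ must go left. The positive class is stochastically larger, so the worst division is
$$a=\Pr(\text{can go left}\mid y=+1)\ <\ b=\Pr(\text{must go left}\mid y=-1).$$
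Here $a$ is a positive multiple of $1-\zeta_+$, and $1-b$ is a positive multiple of $1-\zeta_-$. Raising both parameters to $\zeta$ therefore strictly increases the score.

**Dataset.** Reserve a feature $x_v$ for every position $v$ at depth less than $D$ in the complete binary tree. We define these features together with a tree, from the root down. Each $x_v$ starts as a fresh $(0,0)$-decoy, independent of the others given $y$.

Call the features tested above $v$ *old*. The set $S_v$ of examples sent to $v$ is determined by $y$ and the old features. If $S_v$ lacks a label, make $v$ a leaf. Otherwise there are two cases.

- If some test of an old feature has score at least $s^*$, apply the tie rule to the best tests of old features and split on its choice.
- If not, *mark* $v$. On the event $S_v$, overwrite $x_v$ by $Jry$, independently with probability $\zeta$. Apply the tie rule to the best tests of $x_v$ and split on its choice.

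Later steps do not change the joint law of the label and the features already defined.

**The learner builds this tree.** We argue by induction on depth. Consider a node $v$ containing both labels, and a feature $x_u$ that is not old at $v$. If $u$ is unmarked, then $x_u$ is a $(0,0)$-decoy on $S_v$. If $u$ is marked, then $x_u$ is a decoy on $S_v$ with $\zeta_y=\zeta\Pr(S_u\mid S_v,y)$.

Suppose $u\ne v$ is marked. It is not an ancestor of $v$, since otherwise $x_u$ would be old. So either $S_u\cap S_v=\emptyset$, or $u$ is a proper descendant of $v$. In both cases $S_u$ misses a part of $S_v$ of positive mass, and (ii) applies. Fact (i) covers the separating features.

Thus every feature other than the old ones and a marked $x_v$ scores less than $s^*$. The set of best tests is exactly the one used in the construction, and the learner makes the same choice.

**Astuteness.** The tree tests only decoys, at thresholds in $[-Jr,Jr]$, and $x_v$ can be introduced only at $v$. So the tree and all its prunings are uncoordinated.

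Each example lies in at most $D$ of the sets $S_v$, so an overwrite occurs with probability at most $D\zeta\le\sqrt\gamma$. After the decoys are divided by $Jr$, their joint law with $y$ is within total variation distance $\sqrt\gamma$ of $\mu_{J,\lambda}$, and the radius becomes $1/J$. Theorem 4 bounds the astuteness by
$$\tfrac12+3\lambda\sqrt J+\sqrt\gamma\le\tfrac12+19\sqrt\gamma.\qquad∎$$
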